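# A Sharp Boundary for Inducing Equilibria with Relaxed Thresholds in Convex Networked Public Goods Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked public goods game with convex utilities, an agent invests once the number of her investing neighbors reaches a threshold. A principal wants to add as few edges as possible so that all agents in a given set $S$ invest in some equilibrium. Kempe, Yu and Vorobeychik showed that this problem is NP-hard. We determine how far the thresholds must be lowered before an efficient algorithm can compete with the optimum $\mathrm{OPT}$ for the original thresholds.

If each threshold $t$ is lowered to at most $\lfloor t/2\rfloor+1$, a minimum cut algorithm adds at most $\mathrm{OPT}+1$ edges. At $\lceil t/2\rceil$, it adds at most $\mathrm{OPT}$ edges. It runs in polynomial time when thresholds are bounded, or when those in $S$ are smaller than $|S|$. Conversely, for $n$ identical agents with a fixed threshold $k$ and any relaxed threshold above $\lfloor k/2\rfloor+1$, achieving even $2^{\log^{1-\varepsilon}n}\cdot\mathrm{OPT}$ is NP-hard.

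For identical agents, we also find the exact boundary under arbitrary edge costs, and for the goal of removing edges so that nobody invests. For the goal of at least $r$ investors under unit costs, dividing thresholds by $\alpha>2$ gives ratio $2+2/(\alpha-2)$. This growth as $\alpha\to2$ is optimal under the Small-Set Expansion Hypothesis.

## 1 Introduction

Many contributions to a common good are worthwhile only in company. A resident joins a neighborhood watch if enough of her acquaintances take part, and a firm adopts a security standard if enough of its partners do. Such situations are modeled by networked public goods games [3] with increasing returns. A principal can encourage investment by introducing agents to one another.

Kempe, Yu and Vorobeychik [12] began the algorithmic study of this intervention. They showed that for convex, concave and sigmoid utilities, matching algorithms find the cheapest network modification that induces *exactly* a prescribed set of investors. Usually, however, the principal wants *at least* a set $S$, or at least $r$ agents, to invest. He must then also decide whom to recruit, and both problems are NP-hard.

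For convex utilities, the difficulty comes from chains of dependence. Each recruit needs investing neighbors, who need investing neighbors in turn, so the best new edge may be far from $S$. We show that the difficulty disappears if the agents are somewhat more willing to invest, and we determine by how much. The algorithm works with relaxed thresholds $\tau_v$, while its cost is compared with the optimum $\mathrm{OPT}$ for the original thresholds $t_v$. Such a relaxation can come from stronger ties or a subsidy. With quadratic benefits, for example, refunding half of the investment cost lowers a threshold $t$ to at most $\lceil t/2\rceil$.

Our main result concerns the goal $\supseteq S$ with unit edge costs. **If $\tau_v\le\lfloor t_v/2\rfloor+1$ for all $v$, then $\mathrm{OPT}+1$ edges can be found efficiently**, provided that the thresholds are bounded or that those in $S$ are smaller than $|S|$ (Theorem 4.1). The graph is arbitrary, and the agents may be heterogeneous. **If even one threshold value $k$ is relaxed less than this, then the ratio $2^{\log^{1-\varepsilon}n}$ is NP-hard to achieve**, already when all agents have threshold $k$ (Theorem 3.1).

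Table 1 summarizes the results for identical agents. It includes the goal "none" of eliminating investment from every equilibrium, as when breaking up a criminal network.

| goal | edge costs | achievable in polynomial time | NP-hard to achieve |
|---|---|---|---|
| $\supseteq S$ | unit | $\mathrm{OPT}+1$ if $2k'\le k+2$ | ratio $2^{\log^{1-\varepsilon}n}$ otherwise |
| $\supseteq S$ | arbitrary | $\mathrm{OPT}$ if $k'\le2$ | any constant ratio otherwise |
| $\ge r$ | unit | $2k'\cdot\mathrm{OPT}$ if $2k'\le k+1$ | ratio $2^{\log^{1-\varepsilon}n}$ if $2k'\ge k+3$ |
| none | unit or arbitrary | $\mathrm{OPT}$ if $2k'\le k+2$ | ratio $2^{\log^{1-\varepsilon}n}$ otherwise |

*Table 1: Results for fixed $1\le k'\le k$. In the first three rows, threshold $k$ is relaxed to $k'$. In the last row, $k'$ is relaxed to $k$.*

For the goal $\ge r$ with unit costs and unbounded thresholds, dividing the thresholds by $\alpha>2$ gives ratio $2+2/(\alpha-2)$ (Theorem 4.4). Under the Small-Set Expansion Hypothesis, this is optimal up to a constant factor as $\alpha\to2$ (Theorem 3.4).

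**Related Work:** For identical agents, the largest equilibrium is the $k$-core. Bhawalkar et al. [2] enlarge it by *anchoring* nodes, and show that their problem is easy for $k=2$ and strongly inapproximable for $k\ge3$. Enlarging it by edge additions is the Edge $k$-Core problem. Chitnis and Talmon [5] proved this problem NP-hard for $k=3$, and Zhou et al. [20] proved APX-hardness. Fomin, Sagunov and Simonov [10] solve it on forests and give parameterized algorithms. We use the deficiency accounting from this line of work. Medya et al. [15] prove inapproximability for shrinking the $k$-core by edge removals. All of these results keep the threshold fixed. Bicriteria algorithms are known for the related problem of deleting vertices to reduce density [4].

A factor of two has appeared in other questions about peeling processes. Anderson and Mayr [1] showed that approximating the degeneracy of a graph is in NC for factors above two, and P-complete for factors below two. Couto and Fernandes [6] prove related lower bounds for dynamic algorithms. Our simulation of circuits follows the idea of these reductions. Circuits with feedback were used for editing to bounded degeneracy by Mathieson [14]. The edge count in Theorem 4.4 resembles Morris's proof that contagion thresholds are at most $1/2$ [16].

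The minimum cut computation that we use is standard in work on dense subgraphs [17]. The new ingredient is Lemma 4.2, which compares its output with every equilibrium that the principal could induce. The positive entries in the second and fourth rows of Table 1 follow directly from known algorithms. Our contribution in those rows is the matching hardness.

## 2 Model

### 2.1 Binary Networked Public Goods Games

We use the model of [12]. The $n$ agents are the nodes of a simple undirected graph. Agent $v$ chooses $x_v\in\{0,1\}$, where $1$ means investing. If $n_v$ of her neighbors invest, her utility is
$$g_v(x_v+n_v)-c_vx_v,$$
and she breaks ties in favor of investing. We identify a pure strategy Nash equilibrium (PSNE) with its set of investors.

Throughout, $g_v$ is non-decreasing and convex. Hence $v$ invests if and only if $n_v\ge t_v$, where $t_v$ is the least $z$ with $g_v(z+1)-g_v(z)\ge c_v$. Every threshold arises from some convex utility [12]. Agents for whom no such $z$ exists never invest, and we discard them.

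### 2.2 Network Modifications and Relaxed Thresholds

The principal is given a graph $G'=(V,E')$, and a cost in $[0,\infty]$ for adding or removing each possible edge. Under *unit costs*, every change costs $1$. We consider three goals:

- $\supseteq S$: some PSNE contains the given set $S$.
- $\ge r$: some PSNE has at least $r$ investors.
- none: no PSNE has an investor.

A *$t$-solution* is a set of changes that achieves the goal under thresholds $t$. We write $\mathrm{OPT}$ for the least cost of a $t$-solution, and assume that it is finite.

**Definition 2.1 (Relaxed Network Design, RND).** Given an instance as above and relaxed integer thresholds $\tau_v\ge0$, find a $\tau$-solution. Here $\tau\le t$ for the first two goals, and $\tau\ge t$ for the third. An algorithm has *ratio* $\rho$ if its solution always costs at most $\rho\cdot\mathrm{OPT}$.

If each investing neighbor counts $\alpha$ times as much as before, then $\tau_v=\lceil t_v/\alpha\rceil$. If instead the marginal benefit is $a_v+b_vz$ with $a_v,b_v\ge0$, then halving $c_v$ gives $\tau_v\le\lceil t_v/2\rceil$.

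### 2.3 Stable Sets and Cores

A set $X$ is *$t$-stable* in a graph if every $v\in X$ has at least $t_v$ neighbors in $X$. To *peel* a graph, repeatedly remove an agent $v$ with fewer than $t_v$ remaining neighbors. The agents that survive form the *$t$-core*.

**Lemma 2.2.** *The $t$-core is a PSNE. It contains every $t$-stable set, and hence every PSNE.*

*Proof.* Each survivor $v$ has at least $t_v$ surviving neighbors, and each removed agent has fewer. No member of a stable set can be the first of that set to be removed. ∎

Thus the first two goals ask only for a stable set that contains $S$ or has size at least $r$, and removing edges never helps. The third goal asks for an empty core, and adding edges never helps. Peeling eliminates strictly dominated actions, so agents outside the core do not invest in any mixed or correlated equilibrium either.

The following notation always refers to the input graph $G'$. We write $d(v,X)$ for the number of neighbors of $v$ in $X$. We write $e(X)$ for the number of edges inside $X$, and $e(X,Y)$ for the number between disjoint sets $X$ and $Y$. Let $t(X)=\sum_{v\in X}t_v$ and $a^+=\max(a,0)$. The *deficiency* of $X$ is
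$$\operatorname{def}_t(X)=\sum_{v\in X}\bigl(t_v-d(v,X)\bigr)^+ .$$
Since an edge has two endpoints,
$$\operatorname{def}_t(X)\le2|F|\quad\text{whenever $X$ is $t$-stable in }G'+F. \tag{1}$$

## 3 Hardness Results

**Theorem 3.1.** *Fix $k'\le k$ with $2k'\ge k+3$, and fix $\varepsilon>0$. Under unit costs, it is NP-hard to achieve ratio $2^{\log^{1-\varepsilon}n}$ for each of the following problems:*

1. *RND($\supseteq S$) with $t\equiv k$ and $\tau\equiv k'$, even when $|S|>k$;*
2. *RND($\ge r$) with $t\equiv k$ and $\tau\equiv k'$;*
3. *RND(none) with $t\equiv k'$ and $\tau\equiv k$.*

In particular, taking $k$ large shows that the first two problems remain this hard when thresholds are divided by any fixed $\alpha\in[1,2)$.

We reduce from Minimum Monotone Satisfying Assignment. The input is a circuit $\Gamma$ with $p$ variables and binary AND and OR gates. The task is to satisfy $\Gamma$ with the least possible number $w^*$ of true variables. Dinur and Safra [7] showed that for every $\varepsilon>0$, it is NP-hard to approximate $w^*$ within $2^{\log^{1-\varepsilon}|\Gamma|}$. It therefore suffices to give polynomial reductions that lose only a constant factor.

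Put $h=k'-1$ and $K=2h-1$. The assumptions give $h\ge2$ and $K\ge k$.

### The building blocks

A *block with $m$ ports* consists of a wire and some triggers. The *wire* has nodes $1,\dots,2h(h+m+1)$, divided into consecutive groups of $2h$. A node is *spare* if it lies in the second half of its group. The block is built as follows.

- Join any two wire nodes whose numbers differ by at most $h-1$.
- In each group, join the $i$-th node to the $(i+h)$-th, for $i=1,\dots,h$.
- Join each of the last $h-1$ wire nodes to $h-1$ spare nodes in the first $h$ groups, using each spare node at most once.
- Attach $h-1$ new pendant nodes, called *triggers*, to each of the first $h-1$ wire nodes.
- Designate one spare node in each of the groups $h+1,\dots,h+m$ as a *port*.

After the first two steps, the first $h-1$ and the last $h-1$ wire nodes have degree at least $h$, and all others have degree $K$. At that point, a spare node has at most $h-1$ later neighbors, and any other node has at most $h$. The finished block therefore has two properties:

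- **(a)** Every wire node has at least $K$ neighbors in the block.
- **(b)** Every wire node has at most $h$ later neighbors in the wire, and every port has at most $h-1$.

We connect a block to its *input* blocks by joining its triggers to their ports, using each port at most once. A *$\wedge$-block* has two inputs, and each of its triggers is joined to $h-1$ ports of each input. A *$\vee$-block* has any number of inputs, and each of its triggers is joined to $2h-2$ ports of each input. Every block is given as many ports as it needs.

**Lemma 3.2.** *Let $\beta$ be a block.*

1. *Suppose that $X$ contains $\beta$, together with both inputs if $\beta$ is a $\wedge$-block, or at least one input if $\beta$ is a $\vee$-block. Then every node of $\beta$ has at least $K$ neighbors in $X$.*

*For the next two parts, let $X$ be $(h+1)$-stable in a modified graph in which no node of $\beta$ has gained an edge.*

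2. *If no trigger of $\beta$ in $X$ is adjacent to the wire of $\beta$, then $X$ misses that wire.*
3. *Suppose that $X$ misses the wire of some input if $\beta$ is a $\wedge$-block, or the wires of all inputs if $\beta$ is a $\vee$-block. Then $X$ misses $\beta$.*

*Proof.* For part 1, the wire nodes are covered by (a), and each trigger has at least $(2h-2)+1=K$ neighbors in $X$. For part 2, the first wire node in $X$ would have at most $h$ neighbors in $X$, by (b). For part 3, each trigger has at most $(h-1)+1=h$ neighbors in $X$. Hence no trigger lies in $X$, and part 2 applies. ∎

### RND($\supseteq S$) and RND($\ge r$) with unit costs

*Proof of Theorem 3.1, parts 1 and 2.* Represent each variable by a $\vee$-block without inputs. On top of these shared blocks, build $p+1$ disjoint copies of the gates of $\Gamma$, using $\wedge$-blocks for AND and $\vee$-blocks for OR.

Lengthen the output blocks to a common size $\Lambda$ that is at least the total number of agents in all other blocks. Let $S$ be the union of the output blocks, and let $r=|S|=(p+1)\Lambda$. The graph has polynomial size.

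Suppose that an assignment with $w^*$ true variables satisfies $\Gamma$. In the block of each true variable, join every trigger to $2h-2$ further wire nodes. By (a) and Lemma 3.2(1), the blocks of the true variables and true gates form a $K$-stable set containing $S$. Since $K\ge k$, both goals have $\mathrm{OPT}\le2(h-1)^3w^*$.

Conversely, let $F$ be a $\tau$-solution for either goal. Then $G'+F$ has an $(h+1)$-stable set $X$ with $|X|\ge r$. We find a satisfying assignment with at most $2|F|$ true variables. If $2|F|\ge p$, set every variable to true.

Otherwise, call a variable block or a copy of the gates *touched* if it contains an endpoint of $F$. Set exactly the touched variables to true. By Lemma 3.2(3) and induction along the circuit, $X$ misses the blocks of all false variables, and the blocks of all false gates in every untouched copy. If the assignment did not satisfy $\Gamma$, then $X$ would meet at most $2|F|$ output blocks. This would give
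$$|X|\le(2|F|+1)\Lambda\le p\Lambda<r,$$
a contradiction. ∎

### RND(none)

*Proof of Theorem 3.1, part 3.* We again use $p+1$ copies of the gates, with two changes. First, AND gates become $\vee$-blocks and OR gates become $\wedge$-blocks. Second, each variable becomes a $\vee$-block whose inputs are the $p+1$ output blocks.

Given a satisfying assignment with $w^*$ true variables, remove the $(h-1)^2$ edges between the triggers and the wire in the block of each true variable. Let $X$ be the resulting $(h+1)$-core. By Lemma 3.2(2), $X$ misses the wires of the true variables. By Lemma 3.2(3), it then misses the blocks of all true gates, including every output block. Applying that part again, $X$ misses all variable blocks, and hence all gate blocks. So $X$ is empty, and $\mathrm{OPT}\le(h-1)^2w^*$.

Conversely, suppose that $G'-F$ has an empty $k$-core. As before, we may assume that $2|F|<p$, so some copy is untouched. Set exactly the touched variables to true, and suppose that this does not satisfy $\Gamma$.

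Consider the union of the blocks of the false variables and the blocks of the false gates in one untouched copy. This set includes the output block of that copy, and contains no endpoint of $F$. By Lemma 3.2(1), it is $K$-stable in $G'-F$. Since $K\ge k$, this is a contradiction. Hence $\Gamma$ is satisfied with at most $2|F|$ true variables. ∎

### RND($\supseteq S$) with arbitrary costs

When some edges cannot be added, even lowering the threshold to $3$ is not enough.

**Theorem 3.3.** *Fix $3\le k'\le k$. For RND($\supseteq S$) with $t\equiv k$, $\tau\equiv k'$ and costs in $\{1,\infty\}$, every constant ratio is NP-hard to achieve.*

*Proof.* We use two known facts.

- For every constant $R$ there is a $\Delta$ such that Set Cover with sets of size at most $\Delta$ is NP-hard to approximate within $R$ [19].
- There is a $\gamma=\gamma(k)>0$ such that, for all large even $N$, some $k$-regular graph $Q$ on $N$ nodes has the following property: every nonempty set of at most $\gamma N$ nodes induces average degree at most $5/2$. Almost all $k$-regular graphs have this property [11, Section 4.6].

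Given a ratio $\rho$, choose $\Delta$ for $R=k\rho/(2\gamma)$. Fix such a graph $Q$ that is large enough to contain $k\Delta$ nodes at pairwise distance at least $3$. Call these nodes ports.

Given a Set Cover instance, create one agent for each element. These agents form $S$. For each set $A$, create a copy $V_A$ of the nodes of $Q$. Join each element of $A$ to $k$ ports in $V_A$, using each port at most once. These are the only edges of $G'$. An edge of $Q$ can be added inside any copy at cost $1$, and all other changes cost $\infty$.

A cover by $\ell$ sets gives a $t$-solution of cost $\ell kN/2$, obtained by adding all edges of $Q$ in the corresponding copies.

Conversely, suppose that $F$ has finite cost and that $X\supseteq S$ is $3$-stable in $G'+F$. The sets $A$ for which $W=X\cap V_A$ is nonempty form a cover. Within such a $W$, each port is incident on at least two edges of $F$, and each other node on at least three. The closed neighborhoods of the ports in $Q$ are disjoint, so at most a third of $W$ consists of ports.

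The edges of $F$ thus give $W$ average degree at least $8/3>5/2$. It follows that $|W|>\gamma N$, and that $F$ has more than $\gamma N$ edges in $V_A$. The cover therefore has at most $|F|/(\gamma N)$ sets, and ratio $\rho$ would approximate Set Cover within $R$. ∎

### RND($\ge r$) near the boundary

We use the Small-Set Expansion Hypothesis [18] in the following form. For every $\eta>0$ there is a $\delta>0$ such that, for a simple $d$-regular graph $H$ and $s=\delta|V(H)|\ge2$, it is NP-hard to distinguish between two cases:

- **Yes:** some $s$ nodes span at least $(1-\eta)ds/2$ edges.
- **No:** every $s$ nodes span at most $\eta ds/2$ edges.

**Theorem 3.4.** *Assume this hypothesis. Consider unit costs and $\tau_v=\lceil t_v/\alpha\rceil$, with the thresholds part of the input.*

1. *For $2<\alpha\le2.1$, ratio $1/(100(\alpha-2))$ is NP-hard to achieve for RND($\ge r$).*
2. *For $\alpha=2$, every constant ratio is NP-hard to achieve for RND($\ge r$), and for RND($\supseteq S$) with $|S|=1$.*

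*Proof.* Fix an integer $L\ge10$ with $\alpha\le2+1/L$. Define $m_0=0$ and $m_j=L(m_{j-1}+L)$. Put $M=m_1+\dots+m_L$ and $\eta=1/(16M^2)$.

We may assume that $d\ge L$. Indeed, exploring the components of $H$ one at a time yields $s$ nodes that span at least $(s-1)/2$ edges, which excludes the No case when $d<L$.

Let $G'$ have node set $V(H)\times\{1,\dots,L\}$, where $(u,j)$ is adjacent to $(v,j+1)$ whenever $uv\in E(H)$. Put $r=Ls$, and give every agent the threshold $k=\lceil(2+4/L)d\rceil$. Then
$$k\le(2+5/L)d\qquad\text{and}\qquad\tau=\lceil k/\alpha\rceil\ge(1+1/L)d .$$

In the Yes case, let $A$ be the promised set, and let $I=A\times\{1,\dots,L\}$. All degrees in $G'$ are below $k$, so
$$\operatorname{def}_t(I)=kLs-2e(I)\le\bigl(2L+5-2(L-1)(1-\eta)\bigr)ds\le9ds .$$
Since $s\ge(1-\eta)d$, we have $|I|>k$. Each unit of deficiency can therefore be repaired by adding an edge inside $I$, and $\mathrm{OPT}\le9ds$.

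In the No case, we claim that $\operatorname{def}_\tau(X)\ge Lds/4$ whenever $|X|\ge r/2$. Suppose not. Let $X_j$ be the part of $X$ in layer $j$, with $X_0=\emptyset$. Counting the edges at $X_j$ gives
$$(1+1/L)\,d\,|X_j|\le d\,|X_{j-1}|+d\,|X_j|+Lds .$$
By induction $|X_j|\le m_js$, so the projection of $X$ to $H$ has at most $Ms$ nodes. This projection spans at most $\eta M^2ds$ edges: average over its subsets of size $s$, or extend it to size $s$ if it is smaller. Hence $e(X)\le2L\eta M^2ds$, and
$$\operatorname{def}_\tau(X)\ge d|X|-2e(X)\ge Lds/2-Lds/4=Lds/4,$$
a contradiction. By (1), every $\tau$-solution costs at least $Lds/8$.

Thus any ratio below $L/72$ distinguishes the two cases. Taking $L=\lfloor1/(\alpha-2)\rfloor$ proves part 1. For $\alpha=2$, we may take $L$ arbitrarily large.

Finally, for $\alpha=2$, add an isolated agent $z$ with threshold $r$, and let $S=\{z\}$. In the Yes case, joining $z$ to $I$ costs a further $r\le ds$. In the No case, a $\tau$-stable set containing $z$ has at least $r/2$ other members, so the lower bound $Lds/8$ still applies. ∎

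## 4 Tractable Cases

### 4.1 Tractability of RND($\supseteq S$) with unit costs

**Theorem 4.1.** *Consider unit costs. Suppose that $\tau_v\le\lfloor t_v/2\rfloor+1$ for all $v\notin S$, and that $\tau_v<|S|$ for all $v\in S$. A polynomial-time algorithm, using one minimum cut computation, finds a $\tau$-solution of cost at most*

1. *$2\cdot\mathrm{OPT}$, even if the thresholds in $S$ are not relaxed at all;*
2. *$\mathrm{OPT}+1$, if $\tau_v\le\lfloor t_v/2\rfloor+1$ for all $v\in S$;*
3. *$\mathrm{OPT}$, if $\tau_v\le\lceil t_v/2\rceil$ for all $v\in S$.*

*Without the condition $\tau_v<|S|$, the same bounds are achieved in time $n^{\tau_{\max}+O(1)}$, where $\tau_{\max}=\max_v\tau_v$.*

For unbounded thresholds, Theorem 3.4(2) shows that the condition on $|S|$ cannot simply be dropped in polynomial time, assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$.

The algorithm chooses whom to recruit before it considers any new edge. It selects an inclusion-minimal set $X\supseteq S$ that maximizes
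$$\Phi(X)=2e(X)-t(X).$$
The next lemma shows that, in total, this set supports the members of $S$ as well as any other set $I$ does, up to the deficiency of $I$. The lemma uses the *original* thresholds.

**Lemma 4.2.** *Let $X$ be an inclusion-minimal maximizer of $\Phi$ among the supersets of $S$.*

1. *Every $v\in X\setminus S$ has $d(v,X)\ge\lfloor t_v/2\rfloor+1$.*
2. *For all sets $Z\subseteq S\subseteq I$,*
$$\sum_{v\in Z}\bigl(t_v-d(v,X)\bigr)\le\operatorname{def}_t(I).$$

*Proof.* For $v\in X\setminus S$, minimality gives $0<\Phi(X)-\Phi(X\setminus\{v\})=2d(v,X)-t_v$. This is part 1.

For part 2, let $U=I\setminus X$. Since $\Phi(X\cup U)\le\Phi(X)$, we have
$$t(U)\ge2e(U)+2e(U,X).$$
On the other hand, $I\subseteq U\cup X$ gives $\sum_{u\in U}d(u,I)\le2e(U)+e(U,X)$. Subtracting,
$$e(U,X)\le\sum_{u\in U}\bigl(t_u-d(u,I)\bigr). \tag{2}$$
Each $v\in Z$ satisfies $d(v,X)\ge d(v,I)-d(v,U)$. Since $Z\subseteq X$, summing and applying (2) gives
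$$\sum_{v\in Z}\bigl(t_v-d(v,X)\bigr)\le\sum_{v\in Z}\bigl(t_v-d(v,I)\bigr)+e(U,X)\le\sum_{v\in Z\cup U}\bigl(t_v-d(v,I)\bigr).$$
The last sum is at most $\operatorname{def}_t(I)$. ∎

*Proof of Theorem 4.1.* We first compute $X$. Put $a_v=d(v,V)-t_v$, so that $\Phi(X)=\sum_{v\in X}a_v-e(X,V\setminus X)$. Give each edge of $G'$ capacity $1$ in both directions. Add an arc from a source to each $v$, with capacity $\infty$ if $v\in S$ and $a_v^+$ otherwise. Add an arc from each $v$ to a sink, with capacity $(-a_v)^+$.

The cut that puts the agents $X\supseteq S$ on the source side has capacity $\sum_va_v^+-\Phi(X)$. The minimum cut with the smallest source side therefore gives the set $X$ of Lemma 4.2.

Call $v\in X$ *short* if she currently has fewer than $\tau_v$ neighbors in $X$. By Lemma 4.2(1), the initial set $Z$ of short agents is contained in $S$. We add edges in two phases.

1. While there are two non-adjacent short agents, join them.
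2. While there is a short agent, join her to a non-neighbor in $X$.

Such a non-neighbor exists because $\tau_v<|S|\le|X|$. At the end, $X$ is $\tau$-stable, so the added edges $F$ form a $\tau$-solution.

To bound the cost, write $d_v=d(v,X)$. Apply Lemma 4.2(2) and (1) to the set $I$ of investors in an optimal $t$-solution. This gives
$$\sum_{v\in Z}(t_v-d_v)\le2\cdot\mathrm{OPT}. \tag{3}$$
Every added edge has a short endpoint, so $|F|\le\sum_{v\in Z}(\tau_v-d_v)\le2\cdot\mathrm{OPT}$. This proves the first bound.

For the other two bounds, let $p_v$ be the number of edges that $v$ gains in the first phase. Let $Q$ be the set of agents who are still short after that phase, and let $q=|Q|$. These agents are pairwise adjacent, so $d_v+p_v\ge q-1$ for each $v\in Q$. Also,
$$|F|=\sum_{v\in Z}\frac{p_v}{2}+\sum_{v\in Q}(\tau_v-d_v-p_v).$$
An agent $v\in Z\setminus Q$ contributes $p_v/2=(\tau_v-d_v)/2\le(t_v-d_v)/2$ to this sum. An agent $v\in Q$ contributes
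$$\tau_v-d_v-\frac{p_v}{2}=\frac{t_v-d_v}{2}+\Bigl(\tau_v-\frac{t_v}{2}\Bigr)-\frac{d_v+p_v}{2}.$$
Hence, if $\tau_v-t_v/2\le b$ throughout $S$, then (3) gives
$$|F|\le\mathrm{OPT}+q\Bigl(b-\frac{q-1}{2}\Bigr).$$
For $b=1$, the last term is $q(3-q)/2\le1$, since $q$ is an integer. For $b=1/2$, it is $q(2-q)/2\le1/2$, and integrality gives $|F|\le\mathrm{OPT}$.

Finally, suppose that the condition $\tau_v<|S|$ fails. Run the algorithm on every $S'\supseteq S$ that has at most $\tau_{\max}+1$ additional members and satisfies $\tau_v<|S'|$ for all $v\in S'$. Return the cheapest result.

Every $v\in I$ has $\tau_v\le t_v<|I|$, so at least one such $S'$ lies inside $I$. It has the same optimum as $S$, which gives the first two bounds.

For the third bound, the members of $S'\setminus S$ need not satisfy $\tau_v\le\lceil t_v/2\rceil$, and we need one more observation. The bound with $b=1$ exceeds $\mathrm{OPT}$ only if $q\in\{1,2\}$. In that case, cost $\mathrm{OPT}+1$ requires every $v\in Q$ to have $\tau_v=t_v/2+1$, so that $Q\subseteq S'\setminus S$, and to have $d_v+p_v=q-1$. Thus, after the first phase, $Q$ has no neighbors in $X\setminus Q$. The set $X\setminus Q$ is then already $\tau$-stable and contains $S$. We therefore let each run skip the second phase whenever the first phase already gives a $\tau$-solution for $S$. In the case just described, this saves at least one edge. ∎

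Lemma 4.2 also applies to the anchoring model of [2], in which an anchored agent invests unconditionally.

**Corollary 4.3.** *Let $k\ge1$. If $b$ anchors can keep $S$ investing at threshold $k$, then at most $2b$ anchors that keep $S$ investing at threshold $\lfloor k/2\rfloor+1$ can be found in polynomial time.*

*Proof.* The set $I$ of investors in the given solution has deficiency at most $kb$. Compute $X$, and anchor $Z=\{v\in S: d(v,X)\le k/2\}$. By Lemma 4.2(1), all other members of $X$ meet the relaxed threshold. By Lemma 4.2(2), $|Z|\,k/2\le kb$. ∎

### 4.2 Tractability of RND($\ge r$) with unit costs

The next algorithm handles the goals $\ge r$ and $\supseteq S$ together, with no condition on $|S|$.

**Theorem 4.4.** *Consider unit costs, and suppose that $\tau_v\le\lceil t_v/2\rceil$ for all $v$. Let $\rho\ge0$ satisfy*
$$\tau_v\le\rho\,(t_v/2-\tau_v+1)\quad\text{for all }v.$$
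*Then ratio $\rho$ is achievable in polynomial time for the goal of a PSNE that contains $S$ and has at least $r$ investors. One can always take $\rho=2\tau_{\max}$. If $\tau_v=\lceil t_v/\alpha\rceil$ with $\alpha>2$, one can take $\rho=2+2/(\alpha-2)$.*

*Proof.* Let $C$ be the $\tau$-core of $G'$. For each $s$ with $\max(r,|C\cup S|)\le s\le n$, extend $C\cup S$ to a set $X_s$ of size $s$ by adding the agents with the smallest values of $\tau_v$. If all $v\in X_s\setminus C$ have $\tau_v<s$, make $X_s$ stable by adding at most $\tau_v$ edges at each such $v$. Return the cheapest solution found.

Let $I$ be the set of investors in an optimal $t$-solution, and let $U=I\setminus C$. Let $m$ be the number of edges of $G'$ that lie inside $I$ and have an endpoint in $U$. Charging each such edge to the endpoint that is peeled first gives $m\le\sum_{v\in U}(\tau_v-1)$. Counting the investing neighbors of the agents in $U$ gives $t(U)\le2m+2\cdot\mathrm{OPT}$. Hence
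$$\sum_{v\in U}(t_v/2-\tau_v+1)\le\mathrm{OPT},\qquad\text{and so}\qquad\tau(U)\le\rho\cdot\mathrm{OPT}.$$

Now take $s=|C\cup I|$. The algorithm adds exactly $|U\setminus S|$ agents to $C\cup S$. Their values of $\tau_v$ have sum and maximum no larger than those of $U\setminus S$. Every $v\in I$ has $\tau_v\le t_v<s$. So this value of $s$ yields a solution, of cost at most $\tau(X_s\setminus C)\le\tau(U)$.

For the stated values of $\rho$, put $\sigma_v=t_v/2-\tau_v+1$. Then $\sigma_v\ge1/2$, so $\rho=2\tau_{\max}$ is valid. If $\tau_v=\lceil t_v/\alpha\rceil$, then $t_v>\alpha(\tau_v-1)$, and hence $\sigma_v>(\alpha-2)(\tau_v-1)/2$. Therefore
$$\tau_v=1+(\tau_v-1)\le\Bigl(2+\frac{2}{\alpha-2}\Bigr)\sigma_v .\qquad∎$$

### 4.3 Tractability with arbitrary costs

The remaining entries of Table 1 follow from known algorithms.

**Theorem 4.5.** *Let $1\le k'\le k$. Under arbitrary costs, ratio $1$ is achievable in polynomial time for*

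1. *RND($\supseteq S$) with $t\equiv k$ and $\tau\equiv k'$, if $k'\le2$;*
2. *RND(none) with $t\equiv k'$ and $\tau\equiv k$, if $2k'\le k+2$.*

*Proof.* For part 1, give existing edges weight $0$, and give other pairs their addition cost. A cheapest $\tau$-solution corresponds to a minimum-weight subgraph in which the nodes of $S$ have degree at least $k'$, and all other nodes have degree $0$ or at least $k'$. These degree sets have no gap longer than one. A minimum-weight subgraph with such degree sets can be found in polynomial time [8, 13].

For part 2, keep a maximum-cost edge set that is a union of $k'-1$ forests, and remove all other edges. Such a set is found in polynomial time by matroid partition and the greedy algorithm [9].

A graph with an empty $k'$-core is a union of $k'-1$ forests: assign the edges from each node to its later neighbors in the peeling order to distinct forests. So the removed edges cost at most $\mathrm{OPT}$.

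If $k'=1$, no edges remain. Otherwise, each nonempty set $X$ spans at most $(k'-1)(|X|-1)$ of the remaining edges. Some member of $X$ then has fewer than $2k'-2\le k$ neighbors in $X$. In both cases, the $k$-core is empty. ∎

## 5 Conclusion

For convex utilities, unit costs and bounded thresholds, the problem of inducing a given set to invest has an exact boundary at the relaxed threshold $\lfloor t/2\rfloor+1$. Up to this value, minimum cuts come within one edge of the optimum. Above it, the problem is as hard to approximate as satisfying a monotone circuit with few true variables.

Several questions remain. Table 1 leaves the goal $\ge r$ open when $k\ge4$ is even and $k'=k/2+1$. We also do not know whether the additive $1$ in Theorem 4.1(2) can be removed. Finally, concave and sigmoid utilities will need a different relaxation. An agent who invests only when no neighbor does is unaffected by rescaling her neighbors' influence, and such agents already encode Independent Set [12].
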